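# FREEZE AND SELECT: A SIGNED WEIGHT-DECAY SCHEDULE LETS ROUND-TO-NEAREST BEAT STOCHASTIC ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known error floors for SGD on floating-point weights without a master copy grow with the gradient noise, and they favor stochastic rounding (SR) over round-to-nearest (RN). We show that neither conclusion survives when weight decay can be scheduled. We study $w\leftarrow Q(\gamma_tw-\eta_tg_t)$ with $M$ mantissa bits, an unbounded exponent and no optimizer state. The scalar $\gamma_t$ is random, independent of the data, and within $2^{-M}$ of 1 on either side.

Under RN, there is a schedule whose last iterate has root-mean-square error $O(\chi2^{-M}W)$ on strongly convex objectives. Here $W$ bounds the norms of the start and the optimum, $\chi$ is the condition number under an entrywise smoothness bound, and $2^M\gtrsim\chi$. The noise may be any bounded martingale difference, and *its size does not enter the error*. For bounded $\chi$, no method with $M$-bit output has a better worst-case order, even with a master copy. This schedule is exponentially long. A second one has polynomial length and loses a logarithmic factor, both in the error and in the condition on $2^M$.

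Under SR, every data-independent schedule leaves mean squared error $\Omega(\min\{W^2,2^{-M}W\sigma/L\})$ on some one-dimensional quadratic with curvature $L$ and noise $\sigma$. At a fixed accuracy on these problems, SR needs about $\log_2\sigma$ mantissa bits, while RN needs about $\log_2\log\sigma$ in polynomial time. The advantage comes from freezing: RN lets one scalar expose a single mantissa value to the gradient while all others move deterministically. The schedules are built for the proofs and are not training recipes.

## 1 INTRODUCTION

A master copy of the weights accumulates updates that are too small to register in the storage format. When it is removed, the usual remedy is stochastic rounding (Gupta et al., 2015; Zamirai et al., 2020), and theory has supported that choice (Li et al., 2017; Ozkara et al., 2025).

The closest comparison of the two rounding rules is *Freeze or Dither* (Anonymous, 2027), which we call FD. On quadratics with curvature $L$, noise $\sigma$ and grid spacing $u$, FD find mean squared error of order $u\sigma/L$ for SGD–SR and for sign descent under either rule. For constant-step SGD–RN with one noiseless coordinate they prove the larger floor $(u\sigma^2/L^2)^{2/3}$. When noise dominates, both exceed the $u^2$ that the grid itself forces.

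This leaves three questions. (i) Must SGD pay for noise in bits if it keeps nothing but the weights? (ii) Is RN really the weaker rule? (iii) Does the $2/3$ floor persist under step-size schedules, which FD list as open?

**This paper.** The answer to (i) and (ii) is no, provided the weights may be multiplied by a scheduled scalar close to 1. Under RN, such a factor can place one mantissa value exactly halfway between two grid points. An arbitrarily small gradient term then decides where that value lands and has no effect on any other. We use these ties to run a statistical test inside the low-order bits of each weight. SR cannot be used this way, because its response to a small update is linear at every grid point. Concretely:

**(1) RN is programmable (Section 4).** Using only the scalars $(\gamma_t,\eta_t)$, RN can evaluate any AND/OR formula of depth $D$ on fresh gradient samples, for every weight that is not too small. It uses $D+2$ neighboring grid points as workspace.

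**(2) RN attains the representation floor (Section 5).** Assume entrywise smoothness, bounded noise and $2^M\gtrsim\chi$. On strongly convex objectives, SGD–RN reaches root-mean-square error $O(\chi2^{-M}W)$ from any start of norm at most $W$, at every noise level (Theorem 5.2). Polynomial time costs a logarithmic factor. A stationarity bound holds for nonconvex objectives with a bounded sublevel set (Theorem 5.3). A scheduled per-tensor scale can replace the decay (Corollary 5.4).

**(3) SR does not, and neither do step sizes alone (Section 6).** On one-dimensional quadratics, SR keeps the $u\sigma/L$ floor under every data-independent schedule of both scalars (Theorem 6.1). Without decay, RN keeps the $2/3$ floor under every deterministic step-size schedule if the noise amplitude may vary in time (Theorem 6.2). This answers (iii) for that noise class.

Table 1: **The order of the two rules reverses.** Worst-case mean squared error of the last iterate on $\frac L2(x-\mu)^2$, $\mu\in[W/2,W]$. Here $x_0=0$, $u=2^{-M}W$, $u\ll\sigma/L\le W$, and the noise is bounded by $\sigma$.

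| Rounding | What is scheduled | Error | Reference |
|---|---|---|---|
| RN | step size only | $\Omega((u\sigma^2/L^2)^{2/3})$ | Theorem 6.2 |
| SR | step size and decay | $\Omega(u\sigma/L)$ | Theorem 6.1 |
| RN | step size and decay, $T\le2^{O(M)}$ | $O(M^2u^2)$ | Theorem 5.2 |
| RN | step size and decay, any $T$ | $O(u^2)$ | Theorem 5.2 |
| any | any method with output on the grid | $\Omega(u^2)$ | FD, Theorem 5.1 |

## 2 RELATED WORK

**Convergence with rounded weights.** Li et al. (2017) analyze SR on fixed-point grids. Ozkara et al. (2025) and Tang et al. (2026) give floating-point upper bounds, and Wang & Mahoney (2026) give scaling laws for stochastically rounded features. Methods that approach the accuracy of a master copy keep additional per-weight state, such as a high-precision center (De Sa et al., 2018) or a momentum buffer carrying the rounding error (Nikdan et al., 2026). We keep none. Our storage model, the absorption lemma and the representation floor come from FD. Their floors concern $\gamma_t\equiv1$, so our results do not contradict them.

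**Finite-memory inference.** A time-invariant machine with finitely many states has an error floor when likelihood ratios are bounded (Hellman & Cover, 1970). A time-varying machine can escape it (Cover, 1969); Berg et al. (2023) survey the area. The amplifiers we use are classical (Moore & Shannon, 1956; Valiant, 1984), and their evaluation in small width is familiar from the coin problem (Brody & Verbin, 2010; Braverman et al., 2021). Those works design the transition rule. Here the transition rule is fixed by the arithmetic, and we show that two global scalars suffice to steer it. Abbe & Sandon (2020) also make SGD carry out a prescribed computation, but they design the network, whereas our objective is given.

## 3 SETUP

**Floating-point storage.** Put $q=2^{-M}$ and $y_j=1+jq$. The grid is
$$\mathbb F_M=\{0\}\cup\{\pm2^ey_j:e\in\mathbb Z,\ 0\le j<2^M\}.$$
RN returns the nearest grid point, with ties to even. SR returns one of the two neighbors without bias. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences.

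**Lemma 3.1** (basic facts). *Let $w\in\mathbb F_M$.*

*(a) If $w\ne0$, every other grid point is at distance at least $q|w|/2$ from $w$. Hence $\mathrm{RN}(w+\Delta)=w$ whenever $|\Delta|<q|w|/4$.*

*(b) $|\mathrm{RN}(w+\Delta)-w|\le2|\Delta|$.*

*(c) If $|w|\le\bar w$, $|g|\le G$ and $\gamma,\eta\ge0$, then $|\mathrm{RN}(\gamma w-\eta g)|\le\mathrm{RN}(\gamma\bar w+\eta G)$.*

Part (a) is FD's Lemma 4.1. Part (b) holds because $w$ is a candidate for the nearest point. Part (c), which we call *comparison*, holds because RN is odd and nondecreasing.

**Training.** The update is SGD with decoupled weight decay (Loshchilov & Hutter, 2019), computed exactly and rounded once per coordinate:
$$w_{t+1}=Q(\gamma_tw_t-\eta_tg_t),\qquad Q\in\{\mathrm{RN},\mathrm{SR}\}.\tag{1}$$
A *schedule* consists of a horizon $T$, deterministic step sizes $\eta_t\ge0$, and factors $\gamma_t\in[1-q,1+q]$. Each $\gamma_t$ is drawn from a prescribed law, independently of the past and of $g_t$. All coordinates share both scalars.

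**Objectives and noise.** The upper bounds use two assumptions.

**(A1)** There is a matrix $H$ with nonnegative entries and operator norm at most $L$ such that $|\partial_if(x)-\partial_if(y)|\le\sum_jH_{ij}|x_j-y_j|$ for all $i,x,y$.

**(A2)** $g_t=\nabla f(w_t)+\xi_t$, where $\mathbb E[\xi_t\mid\mathcal F_t]=0$, $\|\xi_t\|_\infty\le\sigma$, and $\mathcal F_t$ is the history before step $t$.

(A1) implies $L$-smoothness and is equivalent to it for separable $f$. For a quadratic, $H$ can be the entrywise absolute value of the Hessian. Any $L_0$-smooth function on $\mathbb R^d$ satisfies (A1) with $L=dL_0$. Under (A2) the noise may be skewed, correlated across coordinates, or zero on some of them.

**Hard instances.** The lower bounds use $f_\mu(x)=\frac L2(x-\mu)^2$ with $\mu\in[W/2,W]$. We write $u=qW$.

## 4 TIES MAKE ROUND-TO-NEAREST PROGRAMMABLE

Multiplying by $1+\epsilon$ displaces a weight in proportion to its mantissa. RN therefore moves the mantissas above a threshold and absorbs the change below it. A down step followed by an up step cancels everywhere except on one edge of the grid.

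**Lemma 4.1** (edge operation). *Let $M\ge2$, $1\le j\le2^M$, $\eta\ge0$ and $|\rho|\le q^2/16$. There is a sequence of at most four RN steps with the following effect. One step has step size $\eta$, the others have step size zero, and $\rho$ affects only the factor $\gamma$ of that one step.*

*Let $w\neq0$ be the initial value of a coordinate and $g$ its gradient entry at that step. Put $X=-\operatorname{sgn}(w)g$, and suppose $\eta|X|\le q^2|w|/64$.*

- *If $|w|\in\{2^ey_{j-1},2^ey_j\}$ for some $e$, the magnitude ends at one of these two points. It ends at the upper one if $\eta X+2^e\rho>0$ and at the lower one if $\eta X+2^e\rho<0$.*
- *Otherwise the coordinate ends at $w$.*

*The coordinate is never more than two grid points from $w$.*

With $\eta=0$ and $\rho=\pm q^2/16$, the operation is a deterministic *push* across the edge. With $\eta>0$ it is a *coin* whose outcome depends on the gradient.

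Number consecutive grid magnitudes in an interval $[2^e,2^{e+1}]$ as *cells* $0,1,\dots$, in either direction. A coin on cells $(k,k+1)$ is *true* for a weight that lands on $k+1$.

**Lemma 4.2** (formulas). *Take an AND/OR formula of depth $D$ with $S$ nodes. There is a sequence of $O((D+1)S)$ edge operations on cells $0,\dots,D+1$, with one coin per leaf, that evaluates it. A weight starting in cell 0 meets enough coins to determine the formula's value. It ends in cell 1 if that value is true, and in cell 0 otherwise.*

Let $p_*=(\sqrt5-1)/2$. Call a formula a *$(\beta,\delta)$-amplifier* if, on independent leaves that are true with probability $p$, it is true with probability at least $1-\delta$ for $p=p_*+\beta$ and at most $\delta$ for $p=p_*-\beta$.

**Lemma 4.3** (classical amplifiers). *For $\beta,\delta\in(0,1/3)$ there are $(\beta,\delta)$-amplifiers*

*(a) of depth 2 and size $\exp(O(\beta^{-1}\log(1/\delta)))$;*

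*(b) of depth $D=O(\log(1/\beta)+\log\log(1/\delta))$ and size $2^{O(D)}$.*

To reserve workspace, fix a power of two $K\ge4$ with $\kappa:=Kq\le1/256$. The *anchors* are the points of $\mathbb F_{M-\log_2K}$, that is, every $K$-th grid point. The neighbors of an anchor of magnitude $a>0$ lie at distance between $\kappa a/2$ and $\kappa a$. A sequence of $O(2^M)$ pushes rounds every weight toward zero to an anchor; we call this *truncation*.

**Proposition 4.4** (a round). *Assume (A2). Fix $G,R,\tau,\bar\lambda>0$ and a power of two $\omega$. Put*
$$\Gamma=3(G/\omega+\bar\lambda),\qquad\beta=\tau/(2R\Gamma),$$
*and take a $(\beta,\delta)$-amplifier with $S$ nodes and depth at most $K-2$. For each $\lambda\in[0,\bar\lambda]$ there are RN schedules $\mathrm{Out}(\lambda)$ and $\mathrm{In}(\lambda)$ of length $O(2^MS)$ that take anchors to anchors. They offer each coordinate a move to the next anchor away from zero and toward zero, respectively.*

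*As long as $\|\nabla f(w_t)\|_\infty+\sigma\le G$, the following hold for a coordinate starting at an anchor of magnitude $a$.*

*(a) If $a\ge2\omega$, it remains within $2\kappa a$ of its start, and it either takes the offered move or returns to its start.*

*(b) If $a<2\omega$, its magnitude remains at most $4\omega$ and ends at most $2\omega(1+\kappa)$.*

*(c) Let $h_t$ be the rate at which $f$ decreases at $w_t$ in the offered direction. Outside an event of probability $2d\delta$, every coordinate with $2\omega\le a\le2R$ moves if $h_t\ge\lambda a+\tau$ throughout the round, and stays if $h_t\le\lambda a-\tau$ throughout the round.*

A round thus compares the *true* gradient with a threshold. The noise affects only the amplifier that is needed. Proofs for this section are in Appendix A.

## 5 ROUND-TO-NEAREST ATTAINS THE REPRESENTATION FLOOR

Rounds combine into a step of noiseless descent.

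**Proposition 5.1** (a block). *Assume (A1), (A2) and $\kappa\le c$. Let $0<\tau\le LR/\sqrt d$ and $\delta,\delta_1\in(0,1/3)$. There are $n_b$ and $1/\beta$, polynomial in $2^M$, $d$, $(\sigma+LR)/\tau$ and $\log(1/\delta_1)$ and independent of $\delta$, with the following property.*

*Given a $(\beta,\delta)$-amplifier of depth at most $K-2$, there is a schedule made of $n_b$ pieces. Each piece is a round, or one SGD step followed by truncation. Start it at a vector of anchors $w$ with $\|w\|\le R$ and $\|\nabla f(w)\|\le LR$, and put $E=\kappa\|w\|+\sqrt d\,\tau/L$. It ends at a vector of anchors $w^+$ such that:*

*(a) outside an event of probability $2dn_b\delta$,* $\ f(w^+)\le f(w)+CLE^2$;

*(b) outside a further event of probability $\delta_1$,* $\ f(w^+)\le f(w)-\frac cL\|\nabla f(w)\|^2+CLE^2$.

*Proof idea* (Appendix B.1). A sweep over thresholds $\lambda$ moves each large coordinate by an amount proportional to its partial derivative. Multiplicative moves cannot change a sign, so a small coordinate of the wrong sign is first driven close to zero. A tiny ordinary SGD step then offers it a new sign, and absorption hides that step from all large coordinates.

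Put $\Xi=2^M(d+\sigma/(LW))$. Let $K_\Xi$ be the least power of two above $C\log\Xi$, for a sufficiently large $C$.

**Theorem 5.2** (noise costs time, not bits). *Assume (A1) and (A2). Let $f$ be $(L/\chi)$-strongly convex with minimizer $w^\star$. Let $w_0\in\mathbb F_M^d$ and $\|w_0\|,\|w^\star\|\le W$. Take $K=4$ or $K=K_\Xi$, and suppose $\chi K2^{-M}\le c$. Then there is a schedule, depending only on $(M,d,L,\chi,\sigma,W,K)$, for which (1) with RN satisfies*
$$\mathbb E\|w_T-w^\star\|^2\le C\big(\chi K2^{-M}W\big)^2 .$$
*Its length is $T\le\exp(\Xi^C)$ for $K=4$, and $T\le\Xi^C$ for $K=K_\Xi$.*

For bounded $\chi$ and $K=4$, this order is optimal among all methods that output a grid vector. To see this, take $f=\frac L2\|w-w^\star\|^2$ with each $w_i^\star$ a cell midpoint of size about $W/\sqrt d$. Every grid vector then has squared error at least $c4^{-M}W^2$, as in FD's Theorem 5.1. On this class, a master copy can improve only the constant and the running time.

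**Theorem 5.3** (nonconvex objectives). *Assume (A1) and (A2). Take $K$ as above with $K2^{-M}\le c$. Let $w_0$ be a vector of anchors, and suppose $\{f\le f(w_0)\}$ lies in the ball of radius $W$ about zero. There is an RN schedule with the same length bounds such that, with probability at least $1-2^{-M}$,*
$$\min_{t\le T}\|\nabla f(w_t)\|\le CLK2^{-M}W.$$

**Corollary 5.4** (per-tensor scaling). *Both theorems also hold, with nine times as many steps, for SGD without decay on a scaled grid:*
$$w_{t+1}=s_{t+1}\,\mathrm{RN}\big((w_t-\eta_tg_t)/s_{t+1}\big).$$
*Here the scales $s_t\in[1-2q,1+2q]$ and the step sizes are random and independent of the data.*

FD observe that a constant scale cannot release a frozen weight. A varying scale can. Proofs are in Appendix B.

## 6 FLOORS FOR STOCHASTIC ROUNDING AND FOR STEP SIZES ALONE

Both results concern the last iterate, and neither confines the run to a binade.

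**Theorem 6.1** (SR keeps its floor). *Run (1) with SR from a fixed $x_0$, with independent noise equal to $\pm\sigma$ with equal probability. For every $T$ and every real sequence $(\gamma_t,\eta_t)$, possibly random but independent of the noise and the rounding,*
$$\max_{\mu\in\{W/2,W\}}\mathbb E(x_T-\mu)^2\ge\frac1{512}\min\Big\{W^2,\frac{u\sigma}L\Big\}.$$
*The same bound holds on grids with data-independent scales.*

**Theorem 6.2** (RN needs the second scalar). *Suppose $Cu\le\min\{W,\sigma/L\}$. Run (1) with RN, $\gamma_t\equiv1$, any $x_0\in\mathbb F_M$ and any deterministic $\eta_t\ge0$. There are $\mu\in\{W/2,W\}$ and independent symmetric noises $\xi_t=\pm\sigma_t$, with $\sigma_t\le\sigma$ chosen as a function of $\eta_t$, such that for every $T$,*
$$\mathbb E(x_T-\mu)^2\ge c\min\big\{W^2,(u\sigma^2/L^2)^{2/3}\big\}.$$

Proofs are in Appendix C. Combining Theorem 6.1 with Theorem 5.2 for $d=\chi=1$ gives the separation in bits.

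**Corollary 6.3** (mantissa requirements). *Let $x_0=0$, $\varepsilon\le W/32$ and $\Sigma=W/\varepsilon+\sigma/(LW)$. Suppose one schedule must achieve mean squared error $\varepsilon^2$ on every $f_\mu$ under (A2).*

- *SR requires $M\ge\log_2(W/\varepsilon)+\log_2(\sigma/(L\varepsilon))-9$.*
- *RN succeeds with $M=\log_2(W/\varepsilon)+O(1)$.*
- *RN succeeds within $\Sigma^C$ steps with $M=\log_2(W/\varepsilon)+\log_2\log\Sigma+O(1)$.*

When $\sigma\asymp LW$ and $\varepsilon\to0$, SR needs asymptotically at least twice as many mantissa bits as RN. When $\varepsilon$ is fixed and $\sigma\to\infty$, the gap is exponential even in polynomial time.

## 7 DISCUSSION

FD explain the failures of RN by updates that are too small and too quiet to cross a rounding boundary. Outside the rare steps that change signs, our gradient steps are far below that threshold. They are effective because the decay factor carries the weight to the boundary. Unbiasedness protects SR from freezing, but it also forces the variance in Theorem 6.1. Which rule is better therefore depends on which scalars may be scheduled.

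**Limitations.** We report no experiments. The polynomial has a large degree, and the constants give no useful guarantee at FP8 or bf16 widths. The construction needs factors above 1 (or a varying scale), real-valued scalars, a single rounding per step and an unbounded exponent. We do not know whether ordinary smoothness can replace (A1) without a dimension factor. The lower bounds are in mean square and exclude schedules that read the data. Theorem 6.2 uses time-varying noise and leaves stationary noise open.

## A PROOFS FOR SECTION 4

### A.1 Proof of Lemma 4.1

RN is odd and commutes with doubling. We may therefore work with magnitudes, in units $2^e$ that place the magnitude $y$ in $(1,2]$. Suppose first that $j\ge2$.

*Down step.* Use step size zero and $\gamma=1-q/(2y_j-q)$. Before rounding, $y$ decreases by
$$\frac q2\cdot\frac y{y_j-q/2}<q,$$
which exceeds $q/2$ exactly when $y\ge y_j$. Those magnitudes move down one grid point and the rest stay. All magnitudes now lie in $(1,2)$, and both endpoints of the edge are at $y_{j-1}$.

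*Up step.* Use step size $\eta$ and $\gamma=1+(q/2+\rho)/y_{j-1}$. A current magnitude $y$ increases by
$$\frac q2\cdot\frac y{y_{j-1}}+r,\qquad r=\frac{\rho y}{y_{j-1}}+\frac{\eta X}{2^e},\qquad|r|\le\frac{3q^2}{16}.$$

- If $y\ge y_j$, then $1+q/2\le y/y_{j-1}<2$. The increase lies in $(q/2,3q/2)$, which undoes the down step.
- If $y<y_{j-1}$, then $1/2<y/y_{j-1}\le1-q/2$. The increase lies in $(0,q/2)$ and is absorbed.
- If $y=y_{j-1}$, the increase is $q/2+\rho+\eta X/2^e$. This gives the stated rule.

For $j=1$, use two steps of step size zero. The factor $1+0.6q$ moves every magnitude up exactly one grid point, and $1-0.6q$ moves every magnitude down exactly one. Apply the first, then the operation for $j=2$, then the second. All factors used lie in $[1-q,1+q]$, and the displacement bound follows by inspection. □

### A.2 Proof of Lemma 4.2

We construct by induction an evaluation *at cell $k$*. It touches only cells $k,\dots,k+D+1$, and it leaves false in $k$ and true in $k+1$. A leaf is one coin on $(k,k+1)$. Each child of a depth-$D$ gate uses at most $D+1$ cells.

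For AND, first push $k$ to $k+1$. For each child, evaluate it at $k+1$, push $k+1$ to $k$, and push $k+2$ to $k+1$. A weight that fails a child rests in $k$ from then on. A weight that passes all children ends in $k+1$.

For OR, evaluate each child at $k$, then push the contents of $k+1$ to $k+D+1$. Later children do not touch that cell. At the end, push its contents back to $k+1$.

Each child contributes $O(D)$ pushes. □

### A.3 Proof of Lemma 4.3

(a) Choose $n=O(\beta^{-1}\log(1/\delta))$ with $((p_*+\beta)/(p_*-\beta))^n\ge2\delta^{-2}$. Take an OR of $m=\lceil\delta^{-1}(p_*+\beta)^{-n}\rceil$ ANDs, each of $n$ leaves. The two error probabilities are at most $e^{-1/\delta}\le\delta$ and $m(p_*-\beta)^n\le\delta$.

(b) Following Valiant, iterate an OR of two binary ANDs. One level maps $p$ to $F(p)=2p^2-p^4$, and
$$F(p)-p_*=(p-p_*)\big(1+p(1-p)(p+p_*+1)\big).$$
Starting from $p_*\pm\beta$, the iterates leave $[1/8,7/8]$ on the corresponding side within $O(\log(1/\beta))$ levels. Also $F(r)\le4r^2$ and $1-F(1-r)\le4r^2$. Hence $O(1+\log\log(1/\delta))$ further levels reduce the error to $\delta$. □

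### A.4 Proof of Proposition 4.4

*Construction.* For $\mathrm{Out}(\lambda)$, take the $2^M/K$ anchor mantissas in turn. Evaluate the amplifier with the anchor as cell 0 and the next $K-1$ magnitudes as the other cells. These sets of cells are disjoint for different anchors. After all evaluations, push each cell 1 to the next anchor, then truncate. For $\mathrm{In}(\lambda)$, number the cells toward zero instead.

Every coin uses $\eta=q^2/(64\Gamma)$ and a fresh variable
$$\Theta\sim\mathrm{Unif}[\lambda-p_*\Gamma,\ \lambda+(1-p_*)\Gamma].$$
Suppose the anchor has magnitude $a$ and its cells lie in $[2^e,2^{e+1}]$. The ratio $a/2^e\le2$ depends only on which evaluation is running. Set $\rho=-\eta(a/2^e)\Theta$ for Out and $\rho=\eta(a/2^e)\Theta$ for In. Since $|\Theta|\le\Gamma$, we have $|\rho|\le q^2/16$.

*Parts (a) and (b).* The hypothesis of Lemma 4.1 now reads
$$|g_{t,i}|\le\Gamma|w_i|.\tag{2}$$
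It holds at every magnitude of at least $\omega$. A coordinate starting at $a\ge2\omega$ therefore follows the construction. Its excursion is at most one anchor gap plus two grid points, so at most $\kappa a+4qa\le2\kappa a$. This proves (a).

For (b), apply comparison with a weight that starts at $2\omega$ and always receives $X=G$. That weight obeys (a).

*Part (c).* A coin is true for Out when $X>a\Theta$, and for In when $-X>a\Theta$. Equality has probability zero. Because $|\pm X/a-\lambda|\le\Gamma/3$, the value $\pm X/a$ lies in the support of $\Theta$. Averaging first over $\Theta$ and then over the noise gives
$$\pi_t:=\Pr(\text{true}\mid\mathcal F_t)=p_*+\frac{h_t/a-\lambda}\Gamma .$$
For $a\le2R$, the two hypotheses in (c) give $\pi_t\ge p_*+\beta$ and $\pi_t\le p_*-\beta$, respectively.

Fix a coordinate. On an enlarged probability space, there are independent uniforms $V_\ell$, one per leaf, such that each coin this coordinate meets is true exactly when $V_\ell$ is at most its conditional probability. Except with probability $2\delta$, the formula is true on $(\mathbf 1[V_\ell\le p_*+\beta])_\ell$ and false on $(\mathbf 1[V_\ell\le p_*-\beta])_\ell$. On that event, monotonicity of the formula gives both implications pathwise. A union bound over coordinates completes the proof. □

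## B PROOFS FOR SECTION 5

### B.1 Proof of Proposition 5.1

*Construction.* Let $\alpha=c_0/L$, where $c_0\le1$ is a small absolute constant. The constants in Steps 1–4 do not depend on $c_0$. Put $G=\sigma+2LR$ and $\bar\lambda=1/\alpha$. Let $\zeta$ and then $\omega$ be the largest powers of two with
$$\zeta\le\frac{\alpha\tau^2}{8G},\qquad\omega\le\frac{q\zeta\tau}{128G}.$$
Since $\tau\le G$, we have $8\omega\le\zeta\le\alpha\tau/8$. We use three operations.

- A *pass* at $\lambda$ is $\mathrm{Out}(\lambda)$ followed by $\mathrm{In}(\lambda)$.
- A *batch* is $\lceil4\kappa^{-1}\log(R/\omega)\rceil$ passes at $\lambda=1/\alpha$.
- A *kick* is one step with $\gamma=1$ and $\eta=16\omega/\tau$, followed by truncation.

A kick has $\eta G\le q\zeta/8$. By Lemma 3.1, it fixes anchors of magnitude at least $\zeta$ and maps $[-\zeta,\zeta]$ into itself.

Stage 1 of the block is one batch, followed by $n_k=\lceil(2G/\tau)\log(d/\delta_1)\rceil$ repetitions of a kick and a batch. Stage 2 consists of passes at $\lambda_j=j\kappa/\alpha$ for $j=1,\dots,J$, where $J=1/(8\kappa)$. The number of pieces and $1/\beta$ are polynomial as claimed.

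*Notation.* Work outside the exceptional events of Proposition 4.4(c). A *checkpoint* is a time between pieces. With maxima taken over the block, define
$$b_i=|\partial_if(w)|,\qquad D_i=\max_t|w_{t,i}-w_i|,\qquad p_i=\tau+\max_t|\partial_if(w_t)-\partial_if(w)|.$$
By (A1),
$$\|p\|\le L\|D\|+\sqrt d\,\tau.\tag{3}$$

When discussing one coordinate we drop the index $i$. Write $v$ for its value, oriented so that increasing $v$ is downhill at the initial point $w$. At magnitude $a\ge2\omega$, a round at threshold $\lambda$ obeys three rules:

- **(R1)** A downhill offer is taken if $\lambda a\le b-p$.
- **(R2)** Every offer is declined if $\lambda a\ge b+p$.
- **(R3)** Every uphill offer is declined if $b\ge p$.

Step 2 verifies the bounds on gradients and magnitudes that these rules require.

*Step 1: displacement.* Put $Z=\alpha(b+p)\ge8\zeta$. In Stage 1, a coordinate with $|v|\ge Z$ does not change between checkpoints, by (R2). Any other coordinate remains in $[-2Z,2Z]$. Its checkpoint displacement is therefore at most $3Z$.

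Let $a_0$ be the magnitude at the start of Stage 2, and recall that $J\kappa=1/8$.

- If $a_0\le2Z$, the magnitude remains below $4Z$, so the displacement in this stage is at most $6Z$.
- If $a_0>2Z$, the magnitude remains in $[a_0/2,2a_0]$. By (R2), at most $2Z/(\kappa a_0)$ passes move it, each by at most $2\kappa a_0$.

Thus $|v_t-v_0|\le9Z$ at every checkpoint. Adding the excursions inside a piece gives
$$D_i\le C\big(\alpha(b_i+p_i)+\kappa|w_i|\big).\tag{4}$$

*Step 2: the run stays in range.* We show $\|D\|\le R$ by induction on time. Suppose it holds for the path through time $t$. Then $\|w_s\|\le2R$ and $\|\nabla f(w_s)\|+\sigma\le G$ for $s\le t$, as Proposition 4.4 requires.

Step 1, applied through time $t+1$, uses only gradients through time $t$. For these, (3) gives $\|p\|\le2LR$. Hence (4) gives $\|D\|\le C(3c_0+\kappa)R\le R$ through time $t+1$, when $c_0$ and $\kappa$ are small.

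*Step 3: the objective barely increases.* Let $I=\{i:b_i\ge4p_i\}$. For $i\in I$, (R3) shows that $v$ is nondecreasing from checkpoint to checkpoint, except for moves that start and end in $[-\zeta,\zeta]$. So $v_t\ge v_s-2\zeta$ for all checkpoints $s\le t$.

Define $m_i=v_{\rm end}-v_0+2\zeta$ for $i\in I$, and $m_i=0$ otherwise. For $i\in I$ we obtain
$$0\le m_i\le12\alpha b_i,\qquad D_i\le C(m_i+\kappa|w_i|+\zeta).$$
For $i\notin I$, Step 1 gives $D_i\le C(\alpha p_i+\kappa|w_i|)$ and $|w_i^+-w_i|\le C\alpha p_i$.

Together these give $\|D\|\le C(\|m\|+\alpha\|p\|+E)$. Substitute (3) and take $c_0$ small to get
$$\|D\|+\|p\|/L\le C(\|m\|+E),\qquad\|m\|^2\le12\alpha\langle b,m\rangle.\tag{5}$$
Smoothness now yields
$$f(w^+)-f(w)\le-\langle b,m\rangle+2\zeta dG+C\alpha\|p\|^2+\tfrac L2\|D\|^2.$$
We have $2\zeta dG\le d\tau^2/L\le LE^2$. By (5), for small $c_0$,
$$f(w^+)-f(w)\le-\tfrac12\langle b,m\rangle+CLE^2.\tag{6}$$
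This proves (a).

*Step 4: progress.* At a kick, let $X'$ be the entry of $-g_t$ in the direction of increasing $v$. If $|X'|\le G$ and its conditional mean is at least $\tau$, then $X'\ge\tau/2$ with conditional probability at least $\tau/(2G)$. The probability that these conditions hold at every kick and yet $X'<\tau/2$ each time is at most
$$(1-\tau/(2G))^{n_k}\le\delta_1/d.$$
Exclude this event for every coordinate.

Fix $i\in I$, so that some kick has $X'\ge\tau/2$. Put $Y=\alpha b/2$, which satisfies $16\zeta\le Y\le R$. By (R1) and (R3), each Stage 1 pass moves the coordinate downhill whenever $2\omega\le|v|\le Y$.

Suppose $v_0\ge-Y$. Each batch is long enough to end with $v\ge-4\omega$, because Proposition 4.4(b) prevents a coordinate that has come near zero from falling below that level. A kick with $X'\ge\tau/2$ adds at least $8\omega$ before rounding, so it leaves $v\ge4\omega$. The next batch carries $v$ above $Y$, where it remains.

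At the end of Stage 1 there are thus two possibilities. Either $a_0\ge Y/2$, or $v_0<-Y$ and $v$ has already increased by at least $Y/2$. In the second case, $m_i\ge Y/2$.

In the first case, the magnitude stays in $[a_0/2,2a_0]$ during Stage 2. By (R1), each pass $j\le J$ with $2j\kappa a_0\le Y$ moves the coordinate downhill by at least $\kappa a_0/4$. The total is at least
$$\min\{a_0/32,\ Y/8-\kappa a_0/4\}\ge Y/64-\kappa a_0/4.$$
Since $a_0\le|w_i|+4\alpha b_i$ and $\kappa\le1/256$, both cases give
$$m_i\ge\alpha b_i/256-\kappa|w_i|\qquad(i\in I).\tag{7}$$

*Step 5: descent.* Now fix $c_0$. By (7), $\sum_{i\in I}b_i^2\le CL^2(\|m\|^2+E^2)$. By (5), the same bound holds for $\sum_{i\notin I}b_i^2\le16\|p\|^2$. The second inequality in (5) then gives
$$\|\nabla f(w)\|^2\le CL\langle b,m\rangle+CL^2E^2.$$
Substituting into (6) proves (b). □

### B.2 Proof of Theorem 5.2

Truncate $w_0$, which does not increase its norm. Then run blocks with
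$$\tau=L\kappa W/\sqrt d,\qquad R=C_1W\kappa^{-2},$$
where $C_1$ is a large absolute constant. Write $\Delta=f(w)-f(w^\star)$ at the start of a block. Initially $\Delta\le2LW^2$. Strong convexity gives
$$LE^2\le C\kappa^2(LW^2+\chi\Delta),\qquad\|\nabla f(w)\|^2\ge2L\Delta/\chi.$$
Since $\chi\kappa$ is small, there is an absolute $c_1\in(0,1)$ for which parts (a) and (b) of Proposition 5.1 give, respectively,
$$\Delta^+\le(1+c_1/\chi)\Delta+CL\kappa^2W^2,\qquad\Delta^+\le(1-c_1/\chi)\Delta+CL\kappa^2W^2.\tag{8}$$
Run $n_0=\lceil(2\chi/c_1)\log(1/\kappa)\rceil$ blocks, with $\delta_1=\kappa^6/n_0$. Let $n=n_0n_b$ be the total number of pieces.

*If no round errs.* The first recursion in (8) keeps $\Delta\le C\kappa^{-2}LW^2$. Since $\chi\le1/\kappa$, it keeps $\|w-w^\star\|^2\le C\kappa^{-3}W^2$. By induction, every block starts with $\|w\|\le R$ and $\|\nabla f(w)\|\le LR$.

If the kicks also succeed, the second recursion gives final $\Delta\le C\chi L\kappa^2W^2$. Hence $\|w_T-w^\star\|^2\le C\chi^2\kappa^2W^2$. Failed kicks contribute at most $\kappa^6R^2\le C\kappa^2W^2$ to the expectation.

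*If some round errs.* We need a bound that holds on every path. Suppose a piece starts with $\|w\|_\infty\le B$, where $B\ge R$ is a power of two. While $\|w_t\|_\infty\le2B$,
$$|g_{t,i}|\le\sigma+L(2\sqrt dB+W)\le\frac{2\sqrt d\,GB}R\le\frac{GB}{4\zeta},$$
where we used $\zeta\le R/(8\sqrt d)$. With gradients of this size, a weight started at $B$ satisfies (2) and absorbs a kick. Comparison with that weight shows that $\|w_t\|_\infty\le2B$ throughout the piece.

It follows that $\|w_T\|\le\sqrt d\,2^{n+1}R$ always. Since $n$ does not depend on $\delta$, we may take $\delta=\kappa^6/(d^2n4^n)$. Errors in rounds then contribute at most $C\kappa^2W^2$.

*Length.* We have $\chi\le1/\kappa\le2^M$. So $n$, $1/\beta$ and $\log(1/\delta)$ are at most $\Xi^C$, uniformly in $K$. For $K=4$, use Lemma 4.3(a). For $K=K_\Xi$, use Lemma 4.3(b), whose depth is $O(\log\Xi)\le K-2$ and whose size is $\Xi^{O(1)}$. □

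### B.3 Proof of Theorem 5.3

The initial sublevel set is compact and contains a global minimizer. On that set, $\|\nabla f\|\le2LW$ and $f-\min f\le2LW^2$.

Run $2\kappa^{-2}+1$ blocks with $R=2W$ and $\tau=L\kappa W/\sqrt d$. Choose $\delta$ and $\delta_1$ to make the total failure probability at most $2^{-M}$. A block starting in the sublevel set has $E\le2\kappa W$. If its initial gradient norm exceeds $CL\kappa W$, with $C$ large, Proposition 5.1(b) lowers $f$ by at least $L\kappa^2W^2$. The next block then also starts in the sublevel set. This cannot happen in every block. The length bounds follow as in B.2. □

### B.4 Proof of Corollary 5.4

Start at scale 1. A step to scale $1/\gamma$ with step size $\eta/\gamma$ stores exactly $\mathrm{RN}(\gamma w-\eta g)$.

Now return the scale to 1 in eight equal multiplicative changes, each with step size zero. Each change perturbs a stored value by a relative amount below $q/4$, so Lemma 3.1(a) leaves the stored value intact. These nine steps reproduce one step of (1). □

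## C PROOFS FOR SECTION 6

### C.1 Proof of Theorem 6.1

*One step.* Let $x'=\mathrm{SR}(y-\eta\xi)$ with $\xi=\pm\sigma$. Then $\mathbb Ex'=y$, and Jensen's inequality gives $\mathbb E|x'-y|\ge|\eta|\sigma$.

For $y\ne0$, let $z$ be a nearest grid point, so $|z|\ge|y|/2$. By Lemma 3.1(a), every other grid point is at distance at least $q|z|/4\ge q|y|/8$ from $y$. One of the two open half-lines from $y$ excludes $z$, and each carries half of $\mathbb E|x'-y|$. Hence
$$\operatorname{Var}x'\ge q|y||\eta|\sigma/16.\tag{9}$$
This is trivial for $y=0$, and it also holds on any scaled grid.

*All steps.* Condition on the schedule. Put
$$\Phi_t=\prod_{t<s<T}(\gamma_s-\eta_sL),\qquad c_t=\Phi_t\eta_tL.$$
The conditional mean of $x_{t+1}$ is $(\gamma_t-\eta_tL)x_t+\eta_tL\mu$. Therefore
$$\mathbb Ex_T=\Phi_{-1}x_0+\mu\sum_tc_t,\qquad\Phi_t\,\mathbb Ex_{t+1}=\mathbb Ex_T-\mu\sum_{s>t}c_s.$$
Orthogonality of martingale increments and (9) give
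$$\operatorname{Var}x_T\ge\frac{q\sigma}{16L}\sum_t|c_t|\,\big|\Phi_t\,\mathbb Ex_{t+1}\big|.$$

If either value of $\mu$ has bias above $W/16$, its mean squared error is at least $W^2/256$. Otherwise, subtracting the two means gives $\sum_tc_t\ge3/4$.

In that case, let $t_0$ be the last index with $\sum_{s\ge t_0}|c_s|\ge1/2$. For $\mu=W$ and every $t\ge t_0$, we have $|\Phi_t\mathbb Ex_{t+1}|\ge7W/16$. Thus $\operatorname{Var}x_T\ge7u\sigma/(512L)$.

For every realized schedule, the two mean squared errors therefore sum to at least $\min\{W^2,u\sigma/L\}/256$. Average over the schedule and take the larger one. □

### C.2 Proof of Theorem 6.2

Rescale so that $L=1$. Put
$$\ell=c_2\min\{W,(u\sigma^2)^{1/3}\},$$
where the small constant $c_2$ is fixed below. With the constant in the hypothesis large enough, $u\le\ell\le c_2\sigma$. Choose $\mu\in\{W/2,W\}$ with $|x_0-\mu|\ge W/4$, and set $z_t=(x_t-\mu)/\ell$. For $|z|\le8$ we have $x\in[W/4,5W/4]$. In that range, rounding errors are at most $u$ and updates below $u/16$ are absorbed.

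Let $\phi(z)=1-(1-z^2)_+^4$. This function has bounded derivatives through order three. It satisfies $0\le\phi\le4z^2$, and it equals 1 for $|z|\ge1$. Since $\phi''(0)=8$ and $\phi$ vanishes only at zero, there is an absolute $C_2\ge4$ with $\phi''\ge4-C_2\phi$ everywhere.

We show by induction that $\mathbb E\phi(z_t)\ge2/C_2$. Initially $\phi(z_0)=1$. For the current step size $\eta$, use the first applicable case.

*Small steps: $\eta<u/(64\ell)$.* Set $\sigma_t=0$. If $|z|\le4$, the update is absorbed. If $|z|>4$, Lemma 3.1(b) gives $|z'-z|\le|z|/32$. In both cases $\phi$ is unchanged.

*Large steps: $\eta\sigma\ge2\ell$.* Set $\sigma_t=\sigma$. At least one of the two unrounded outcomes lies $2\ell$ or more from $\mu$. By monotonicity of RN, it remains at least $\ell$ from $\mu$ after rounding. Hence $\mathbb E\phi(z')\ge1/2$.

*Intermediate steps.* Here $u/(64\ell)\le\eta\le2c_2$. Set $\sigma_t=A\ell/\sqrt\eta$ for a large constant $A$. For small $c_2$,
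$$\sigma_t^2\le64A^2c_2^3\sigma^2\le\sigma^2,\qquad A\sqrt\eta\le1/4.$$
If $|z|>4$, Lemma 3.1(b) gives $|z'|>1$. If $|z|\le4$, then $z'=z\pm A\sqrt\eta+r$ with $|r|\le68\eta$. In either case, Taylor's theorem gives
$$\mathbb E[\phi(z')\mid z]\ge\phi(z)+\tfrac12A^2\eta\,\phi''(z)-C\eta-CA^3\eta^{3/2}.$$
Choose $A$ large and then $c_2$ small, so that the last two terms total at most $A^2\eta$ and $C_2A^2\eta\le2$. Then
$$\mathbb E\phi(z')\ge\big(1-\tfrac12C_2A^2\eta\big)\mathbb E\phi(z)+A^2\eta,$$
which preserves the induction hypothesis.

Finally,
$$\mathbb E(x_T-\mu)^2\ge\tfrac14\ell^2\,\mathbb E\phi(z_T)\ge\frac{\ell^2}{2C_2}.\qquad\square$$
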